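# The Cost of Private Refitting in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The jointly private algorithm of Sarmasarkar (2026) for generalized linear contextual bandits recomputes a maximum likelihood estimate $N$ times and splits its privacy budget among the fits. Its optimization error is therefore $\tilde O(\sqrt{Nd}/\varepsilon)$. Least squares can be refitted any number of times with error $\tilde O(\sqrt d/\varepsilon)$, so the factor $\sqrt N$ might look like an artifact of the method.

We show that it is necessary. For the logistic model on a parameter ball of radius $S\ge 2\log_2^2N$, every private algorithm has error $\tilde\Omega(S\sqrt{Nd}/\varepsilon)$, which is tight in all four parameters. For every generalized linear model with bounded rewards and every large fixed $S$, the optimal error is $\frac{\sqrt d}{\varepsilon}\min\{N,d^2\}^{1/2-\Theta(1/S)}$ up to logarithms. In high dimension, the lower bounds persist when all rewards are drawn from the model itself.

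## 1 Introduction

In a generalized linear contextual bandit, a learner picks a feature vector $x_t\in\mathbb R^d$ in each of $T$ rounds and observes a reward with mean $\mu(\langle x_t,\theta^*\rangle)$. Standard algorithms estimate $\theta^*$ by repeatedly minimizing the log-loss of the data seen so far. When $\mu$ is linear, the loss depends on the data through two running sums. These can be privatized once and reused indefinitely (Kasiviswanathan et al., 2017; Shariff and Sheffet, 2018).

Sarmasarkar (2026) identifies the lack of such statistics as the first obstacle to privacy in generalized linear models (GLMs). That paper calls a private optimizer $N$ times and composes the calls. Its analysis bounds the excess cumulative loss of each fit by

$$\nu=O\Big(RS^2\sqrt{N(d+\log T)\log(1/\delta)}\,/\,\varepsilon\Big),\tag{1}$$

where $R$ bounds the rewards and $S$ bounds the parameter norm. The quantity $\sqrt\nu$ then enters the confidence radii, and the factor $\sqrt N$ is the source of the $1/\varepsilon^2$ term in the paper's full regret bound. We ask how far (1) can be improved by any private algorithm.

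**Contributions.**

- **Composition is optimal.** For the logistic model with $S\ge2\log_2^2N$, the best possible error is $\tilde\Theta(S\sqrt{Nd}/\varepsilon)$ (Theorem 1). Only one factor of $S$ and logarithms can be removed from (1). In particular, no private algorithm tracks the logistic estimate with error $\mathrm{poly}(d,S,\log(T/\delta))/\varepsilon$.
- **Every bounded-reward GLM is separated from least squares.** For large fixed $S$, the error is at least $\frac{\sqrt d}{\varepsilon}\min\{N,d^2\}^{1/2-O(1/S)}$ (Theorem 3).
- **Misspecification is not the cause.** In high dimension, both bounds hold with rewards drawn from the model and adaptively chosen features (Theorem 4).
- **An upper bound of the same form.** For fixed $S$, we give an algorithm whose error has exponent strictly below $1/2$ in $N$ and stops growing polynomially before $N=d^2$ (Theorem 5).

**Remark (Scope).** These results concern optimization error. They are not regret lower bounds, since a bandit algorithm need not track the maximum likelihood estimate. We also choose the refit times, which are not those produced by the switching rules of Sarmasarkar (2026). What we settle is the guarantee that its analysis relies on: a bound in terms of $N,d,S,\varepsilon$ that holds however much data arrives between fits.

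### 1.1 Technical Overview

Our streams begin with a block of hidden records. Later records move the minimizer through $N$ locations, so that each accurate fit reveals the gradient of the hidden loss at a new point.

**Challenge 1: Data adds curvature.** Each record makes the minimizer harder to move, so naive steering needs exponentially long streams. A feature of length $\xi$ contributes slope of order $\xi$ but curvature of order $\xi^2$. Short features therefore steer in polynomial length (Lemma B.1).

**Challenge 2: Most of the gradient is cheap to release.** Its low-degree part has private sufficient statistics. We place the hidden features on a hypercube and plant a Gaussian signal on a single Fourier level. A fingerprinting argument bounds the error from below by $\sqrt d/\varepsilon$ times the Fourier $\ell_1$ mass of the link on that level (Lemma A.2). Any complex pole of the link within radius $S$ makes this mass exponentially large (Lemma C.1).

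**Challenge 3: Random rewards do not push in a chosen direction.** We collect reward noise in a fresh coordinate and observe its sign. We then couple that coordinate to the one we want to move (Lemma B.2).

## 2 Related Work

**Private contextual bandits.** Chen et al. (2025) obtain an additive privacy cost in regret for stochastic contexts, and Zhou (2026) does so for linear rewards with adversarial contexts. Neither bounds the cost of refitting a GLM.

**Repeated private fitting.** A single Lipschitz convex fit costs $\tilde\Theta(\sqrt d/\varepsilon)$ in the worst case (Bassily et al., 2014). Kasiviswanathan et al. (2017) introduced the incremental problem. They achieve that rate for least squares and $\tilde O((Td)^{1/3}/\varepsilon^{2/3})$ for general convex losses. Kasiviswanathan et al. (2013) attack collections of regressions fitted to different attributes. We know of no published lower bound on excess loss that grows with the number of refits of one GLM.

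**Approximate sufficient statistics.** Polynomial approximations of the log-likelihood appear in Zhang et al. (2012), Huggins et al. (2017), and Ferrando and Sheldon (2024). Shalev-Shwartz et al. (2011) bound the coefficients of polynomial approximations to the sigmoid.

**Comparison with prior techniques.**

1. Following hidden data with records that act as queries is the method of Jain et al. (2023). Here the queries must themselves be GLM records, and only an approximate minimizer is observed.
2. Our attack is a fingerprinting argument (Bun et al., 2014) in score form (Cai et al., 2020). The Fourier $\ell_1$ norm is a factorization norm, whose role in query release is described by Edmonds et al. (2020).
3. Lemma C.1 quantifies the classical divergence of Bernstein polynomials in the complex plane (Lorentz, 1953). The idea that adaptive features can concentrate noise in one direction appears in Lattimore (2023).
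4. Our algorithm combines the binary-tree mechanism (Dwork et al., 2010; Chan et al., 2011) with the vector multiplicative weights mechanism of Ghazi et al. (2024).

## 3 Privacy Model

A *stream* is a sequence of $T$ records $(x_t,r_t)$ with $\|x_t\|\le1$ and $r_t\in[0,R]$. A *schedule* is a public list of at most $N$ times. At each scheduled time, the algorithm outputs a point of $\Theta=\{\theta:\|\theta\|\le S\}$. The whole output sequence must be $(\varepsilon,\delta)$-differentially private under replacement of one record. Our lower bounds hold even if the algorithm sees the stream in advance.

| Source | Model | Excess cumulative loss |
|---|---|---|
| Kasiviswanathan et al. (2017) | Least squares | $\tilde O(\sqrt d/\varepsilon)$ |
| Kasiviswanathan et al. (2017) | Lipschitz convex | $\tilde O((Td)^{1/3}/\varepsilon^{2/3})$ |
| Sarmasarkar (2026) | GLM | $\tilde O(\sqrt{Nd}/\varepsilon)$ |
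| **Theorem 1** | Logistic, $S\ge2\log_2^2N$ | $\tilde\Theta(S\sqrt{Nd}/\varepsilon)$ |
| **Corollary 6** | Any GLM, large fixed $S$ | $\frac{\sqrt d}{\varepsilon}\min\lbrace N,d^2\rbrace^{1/2-\Theta(1/S)}$ |

*Table 1: Error with $N$ refits. The first three rows suppress $S$.*

## 4 Notation and Preliminaries

A GLM is specified by a probability measure $P_0$ on $[0,R]$ that is not a point mass. Put $Z(z)=\int e^{zr}\,dP_0(r)$, $b=\log Z$ and $\mu=b'$. The reward law at $z=\langle x,\theta^*\rangle$ is $e^{zr-b(z)}dP_0(r)$. On the real line, $0<\mu<R$, $0<\dot\mu\le R^2/4$ and $|\ddot\mu|\le R^3$. The logistic model has $R=1$ and $Z(z)=(1+e^z)/2$.

The loss at time $t$ is

$$L_t(\theta)=\sum_{s\le t}\big[b(\langle x_s,\theta\rangle)-r_s\langle x_s,\theta\rangle\big].$$

The *error* of an algorithm is the supremum of $\mathbb E[L_t(\hat\theta_t)-\min_\Theta L_t]$ over streams and scheduled times. Let $\nu^*(N)$ be the infimum of this error over private algorithms, for the worst schedule.

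Throughout, $S\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. The notation $\tilde O$ hides logarithms of $T,d,1/\varepsilon,1/\delta$. Each summand of $L_t$ is $R$-Lipschitz, so the argument behind (1) in fact gives

$$\nu^*(N)=O\big(RS\sqrt{Nd\log(1/\delta)}/\varepsilon\big).\tag{2}$$

Appendix D.2 includes the proof.

**Assumption (for lower bounds).** We have $\delta\le\varepsilon/\sqrt{Nd}$ and $T\ge CN^4S^2d/\varepsilon^2$, where $C$ depends only on the GLM.

### 4.1 Link-dependent exponents

The function $Z$ is entire of exponential type. It has a zero, since otherwise Hadamard's theorem would make $P_0$ a point mass. Its zeros come in conjugate pairs and are the poles of $\mu$, all of which are simple. They satisfy $|\mathrm{Im}\,z|\ge\pi/R$, because inside that strip $e^{z(r-R/2)}$ has positive real part for every $r\in[0,R]$.

For $w=w_1+iw_2$ with $|w|\le1$ and $w\ne\pm1$, let $\vartheta(w)=\arg\frac{1+w}{1-w}\in[-\frac\pi2,\frac\pi2]$. For $|w|<1$ and $w_2>0$, let

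$$I(w)=\frac{1+w_1}{4}\ln\frac{2(1+w_1)}{|1+w|^2}+\frac{1-w_1}{4}\ln\frac{2(1-w_1)}{|1-w|^2}-\frac{w_2}{2}\Big(\frac\pi2-\vartheta(w)\Big).$$

Define

$$\underline\alpha=\max_{z_0}\frac{I(z_0/S)}{\ln2},\qquad \bar\alpha=\max_{z_0}\Big(\frac12-\frac{\vartheta(z_0/S)}{\pi}\Big).$$

Both maxima are over the zeros of $Z$ with $|z_0|<S$ and $\mathrm{Im}\,z_0>0$. If there are none, both exponents are $0$.

Otherwise, Lemma C.1 gives $0<\underline\alpha\le1/2$. Also $\bar\alpha\le\frac12-\frac1{RS}$, because $\vartheta(w)\ge\arctan(2w_2)\ge w_2$. Finally, $I(w)=\frac12\ln2-O(|w|)$ near $0$, so $\underline\alpha\ge\frac12-O(1/S)$.

## 5 Lower Bounds

### 5.1 The logistic model

**Theorem 1 (Composition is optimal).** There are absolute constants $c,N_0>0$ such that, in the logistic model,

$$\nu^*(N)\ \ge\ \frac{c\,S\sqrt{Nd}}{\varepsilon\,\log^{5/2}N}$$

whenever $N\ge N_0$, $S\ge2\log_2^2N$ and $d\ge\log_2^7N$.

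This matches (2) up to logarithms. Taking $\varepsilon=1$, $N=2^m$, $S=2m^2$, $d=m^7$, the least admissible $T$, and $\delta=1/T$ gives the following.

**Corollary 2.** There are logistic instances with $d$ and $S$ polylogarithmic in $T$ on which every $(1,1/T)$-private algorithm that refits after each record has error at least $T^{1/8-o(1)}=e^{\Omega(\sqrt S)}$.

**Remark (Regularization).** Adding $\frac\lambda2\|\theta\|^2$ changes any excess loss by at most $\lambda S^2/2$. Theorem 1 therefore survives the choice $\lambda=\tilde O(d/\varepsilon)$ of Sarmasarkar (2026) once $N$ exceeds $dS^2$ by a polylogarithmic factor. Theorem 4 below does not reach that range.

### 5.2 Every bounded-reward GLM

**Theorem 3.** Fix a GLM, a radius $S$ and $\alpha\in(0,\underline\alpha)$. For all sufficiently large $N$ and all $d\ge\max\{N^{1-\alpha},N^{2-4\alpha}\}$,

$$\nu^*(N)\ \ge\ N^{\alpha}\sqrt d/\varepsilon .$$

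For $\alpha\ge1/3$, the condition on $d$ reads $N\le d^{1/(1-\alpha)}$.

**Theorem 4 (Rewards drawn from the model).** Suppose also that $d\ge S^2N^{12}/\varepsilon^2$. Then the bounds of Theorems 1 and 3 hold in expectation over a random stream of length $\mathrm{poly}(N,d,1/\varepsilon)$. In this stream each reward, given its feature and the past, follows the GLM with $\theta^*=0$.

Theorems 1, 3 and 4 are proved in Appendix C.

**Remark (Public contexts).** The regret lower bound of Sarmasarkar (2026) protects only the rewards. In that regime the only sensitive statistic is $\sum_s r_sx_s$, and the tree mechanism gives error $\tilde O(RS\sqrt d/\varepsilon)$ for every $N$. The cost of refitting thus comes from protecting the features.

## 6 Upper Bound

For fixed $S$, the link can be split into a polynomial, which has sufficient statistics, and a small residual. Only the residual pays for repeated access to the data.

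**Algorithm 1.** Set $H=\max\{3,\min\{N,d^{1/(1-\bar\alpha)}\}\}$. Take $q(t)=\sum_ka_kt^k$ from Lemma D.1, and let $e(z)=\mu(z)-q(z/S)$.

1. For each record, add $\Psi(x,r)=\big(rx/\sqrt R,\ (\sqrt{|a_k|}\,x^{\otimes(k+1)})_k\big)$ to a Gaussian binary-tree mechanism.
2. At each scheduled time $t$, run projected gradient descent on $\Theta$ and output the average iterate. Form each gradient from two parts.
   - Read $\sum_{s\le t}(q(\langle x_s,\theta\rangle/S)-r_s)x_s$ from the tree.
   - Estimate $\sum_{s\le t}e(\langle x_s,\theta\rangle)x_s$. Use fresh Gaussian noise if $N\le d^{1/(1-\bar\alpha)}$, and the procedure of Appendix D.3 otherwise.

**Theorem 5.** For a fixed GLM and fixed $S$, Algorithm 1 is $(\varepsilon,\delta)$-private and has error

$$\tilde O\Big(\frac{\sqrt d}{\varepsilon}\,\min\{N,\ d^{1/(1-\bar\alpha)}\}^{\bar\alpha}\Big).$$

The proof is in Appendix D. We make no claim about running time. For comparison, the bound that Sarmasarkar (2026) obtains for its exploration refits is of order at least $d^2/\varepsilon^2$. Theorem 5 gives $\tilde O(d^{3/2}/\varepsilon)$ or better, even with a refit after every record.

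Theorems 3 and 5, Section 4.1 and the monotonicity of $\nu^*$ give the following.

**Corollary 6.** For every GLM there is a constant $C$ such that, for every fixed $S\ge C$ and all large $N$ and $d$,

$$\frac{\sqrt d}{\varepsilon}\min\{N,d^2\}^{\frac12-\frac CS}\ \le\ \nu^*(N)\ \le\ \tilde O\Big(\frac{\sqrt d}{\varepsilon}\min\{N,d^2\}^{\frac12-\frac1{RS}}\Big).$$

**Remark (Gap in the exponent).** A positive power of $N$ is necessary exactly when $Z$ has a zero of modulus less than $S$. For the logistic model this means $S>\pi$. With $a=\pi/S$,

$$\underline\alpha=\frac{\frac12\ln\frac2{1+a^2}-a(\frac\pi4-\arctan a)}{\ln2},\qquad\bar\alpha=\frac12-\frac2\pi\arctan a.$$

These are about $0.21$ and $0.31$ at $S=10$, and $0.465$ and $0.480$ at $S=100$. We do not determine the exact exponent between them.

## 7 Conclusion

The lack of sufficient statistics in GLMs has a provable privacy cost. Splitting the budget among refits is optimal for the logistic model once $S$ is polylogarithmic in $N$. For every bounded-reward GLM with large fixed $S$, it is nearly optimal up to about $d^2$ refits. Two questions remain: the exact exponent for fixed $S$, and whether $e^{\Omega(\sqrt S)}$ in Corollary 2 can be raised to $e^{\Omega(S)}$.

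---

**Appendix roadmap.** Appendix A reduces the lower bounds to a steering property and a Fourier estimate. Appendix B constructs the steering records. Appendix C proves the Fourier estimates and Theorems 1, 3 and 4. Appendix D proves Theorem 5.

## A From Fourier Mass to Optimization Error

Fix $m\ge1$ and $h\in(0,\frac12]$. Let $p=\lfloor d/2\rfloor\ge m$ and $U=\sqrt p/\varepsilon$. Write $\theta=(\psi,\phi)\in\mathbb R^{d-p}\times\mathbb R^p$, and let $\Pi\psi$ be the first $m$ coordinates of $\psi$.

**Definition A.1.** Consider a list of records whose features vanish on the $\phi$-block, with one marked prefix for each $y\in\{\pm1\}^m$. Let $Q_y(\psi)$ be the loss of that prefix. The list *steers $n$ records with slack $E$* if for every $y$ there is a point $\psi_y$ with

$$\Pi\psi_y=\sqrt{1-h^2}\,\frac{Sy}{\sqrt m},\qquad\|\psi_y\|^2\le\Big(1-\frac{h^2}4\Big)S^2,$$

$$Q_y(\psi)-Q_y(\psi_y)\ge nR\,\|\Pi(\psi-\psi_y)\|-E\quad\text{for all }\|\psi\|\le S.$$

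For $u\in\{\pm1\}^m$, let $\bar u$ be the mean of its coordinates. Put $\sigma=(1-h^2)S$ and $f(u)=\mu(\sigma\bar u)$. The Fourier coefficients $\hat f(J)=\mathbb E_u[f(u)\prod_{l\in J}u_l]$ with $|J|=k$ share a common value $\hat f_k$. Fix $1\le k\le m$ and define

$$D=\binom mk,\qquad\Gamma=D|\hat f_k|,\qquad \bar v=\max\{\dot\mu(z):|z-\sigma\bar u|\le h^2S\text{ for some }u\}.$$

**Lemma A.2.** Let $n=\lfloor hDU/32\rfloor\ge1$ and $\delta\le\varepsilon/\sqrt{Dp}$. There is a distribution on $n$ records, with rewards i.i.d. from $P_0$ and independent of the features, with the following property. Append any list that steers $n$ records with slack $E$, and refit at its marked prefixes. Then every $(\varepsilon,\delta)$-private algorithm has expected excess loss, averaged over $y$, at least

$$SU\Big[\frac{h^3\Gamma}{1024}-2R\sqrt{\frac{h^3D}{U}}-2RDe^{-p/16}-\bar vS\Big(1+\frac Dp\Big)\Big]-E.\tag{3}$$

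*Proof.* **Step 1: The hidden records.** Let $\chi(u)=D^{-1/2}(\prod_{l\in J}u_l)_{|J|=k}$. This is a unit vector, and for uniform $u$ it has mean zero and covariance $\mathbf I/D$.

Draw $\Xi\in\mathbb R^{p\times D}$ with i.i.d. standard normal entries. Independently for $i\le n$, draw $u_i$ uniform, $z_i\sim\mathcal N(0,\mathbf I_p)$ and $r_i\sim P_0$. Set

$$w_i=\Xi\chi(u_i)+z_i,\qquad v_i=\frac{w_i}{2\sqrt p}\mathbf 1\{\|w_i\|\le2\sqrt p\},\qquad x_i=\Big(\sqrt{1-h^2}\frac{u_i}{\sqrt m},\,0,\,hv_i\Big).$$

Then $\|x_i\|\le1$. Let $F$ be the loss of these records, so that the loss at refit $y$ is $L_y=F+Q_y$. With $\circ$ denoting the coordinatewise product,

$$g_y:=\nabla_\phi F(\psi_y,0)=h\sum_i\big(f(u_i\circ y)-r_i\big)v_i .$$

Without the indicator in $v_i$, the conditional mean of $g_y$ given $\Xi$ would be

$$\bar g_y=\frac{hn\hat f_k}{2\sqrt p}\,\Xi\chi(y).$$

Marginally $w_i\sim\mathcal N(0,2\mathbf I)$, so $\Pr(\|w_i\|>2\sqrt p)\le(2/e)^{p/2}\le e^{-p/8}$. Bounding the untruncated sum by its variance and the truncation by Cauchy–Schwarz gives

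$$\mathbb E\|g_y-\bar g_y\|\le\Delta:=hR\big(\sqrt n+ne^{-p/16}\big).$$

Put $G=hn|\hat f_k|/2$.

**Step 2: The minimum is low.** Let $e_y=\Xi\chi(y)/\|\Xi\chi(y)\|$ and $\phi_y=-\mathrm{sgn}(\hat f_k)\frac{hS}2e_y$. Then $(\psi_y,\phi_y)\in\Theta$. Since $\mathbb E\|\Xi\chi(y)\|\ge\sqrt p/2$, we have $\mathbb E\langle\bar g_y,\phi_y\rangle\le-hSG/4$.

Condition on $u_i$ and put $\varrho=\langle\chi(u_i),\chi(y)\rangle$. Then $\langle w_i,e_y\rangle$ equals $\varrho\|\Xi\chi(y)\|$ plus an independent $\mathcal N(0,2-\varrho^2)$ variable. As $\mathbb E\varrho^2=1/D$, we get $\mathbb E\langle v_i,e_y\rangle^2\le1/p+1/D$.

Moving from $\phi=0$ to $\phi_y$ changes each $\langle x_i,\theta\rangle$ by at most $h^2S$. Taylor's theorem therefore gives

$$\mathbb E\big[\min_\Theta L_y-L_y(\psi_y,0)\big]\le-\frac{hSG}4+S\Delta+\bar vS^2n\Big(\frac1p+\frac1D\Big).\tag{4}$$

**Step 3: A low loss requires correlation with $\Xi$.** Let $\hat\theta_y=(\hat\psi_y,\hat\phi_y)$ be the output at refit $y$. The gradient $\nabla_\psi F$ is supported on the first $m$ coordinates and has norm at most $nR$. Convexity of $F$ and Definition A.1 give

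$$L_y(\hat\theta_y)-L_y(\psi_y,0)\ge\langle g_y,\hat\phi_y\rangle-E.$$

Define $\hat\Xi=2^{-m}\sum_y\hat\phi_y\chi(y)^\top$. Bessel's inequality gives $\|\hat\Xi\|_F\le S/\sqrt D$. Averaging over $y$,

$$2^{-m}\sum_y\mathbb E\big[L_y(\hat\theta_y)-L_y(\psi_y,0)\big]\ge-\frac G{\sqrt p}\big|\mathbb E\langle\hat\Xi,\Xi\rangle\big|-S\Delta-E.\tag{5}$$

**Step 4: Privacy limits the correlation.** Given $(u_i,w_i,r_i)_{i\le n}$, the matrix $\Xi$ is Gaussian and independent of $\hat\Xi$. The gradient of its conditional log-density is $-\Xi+\sum_iz_i\chi(u_i)^\top$, which has conditional mean zero. Hence

$$\mathbb E\langle\hat\Xi,\Xi\rangle=\sum_i\mathbb EX_i,\qquad X_i=z_i^\top\hat\Xi\chi(u_i).$$

Let $\hat\Xi'$ be computed after redrawing record $i$ given $\Xi$, and let $X_i'=z_i^\top\hat\Xi'\chi(u_i)$. Since $\hat\Xi'$ is independent of $(u_i,z_i)$, we have $\mathbb EX_i'=0$ and $\mathbb EX_i'^2\le S^2/D^2$.

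Condition on everything except the algorithm's coins. The two streams are then fixed neighbors, and $|X_i|,|X_i'|\le S\|z_i\|/\sqrt D$. Apply differential privacy to the positive and negative parts, then take expectations:

$$|\mathbb EX_i|\le(e^\varepsilon-1)\,\mathbb E|X_i'|+2\delta S\sqrt{p/D}\le4\varepsilon S/D.$$

By the choice of $n$, the first term on the right of (5) is at least $-hSG/8$.

Subtract (4) from (5). Since $hDU/64\le n\le hDU$, we have $hSG/8\ge h^3\Gamma SU/1024$, and the remaining terms are bounded as in (3). ∎

## B Steering the Minimizer

Constants in this appendix depend only on the GLM. Write $s_l=\psi_l/S$ for $l\le m$, so that the target of $s_l$ is $s_{y,l}=\sqrt{1-h^2}\,y_l/\sqrt m$. Let $v_0=\min_{|z|\le1}\dot\mu(z)>0$ and $v_1=R^2/4$. Basis vectors are written $\mathbf e_l$.

**Lemma B.1 (Chosen rewards).** Some list of length $O(m4^mn^2S^2)$ steers $n$ records with slack $1$.

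*Proof.* Fix $r_0$ in the support of $P_0$ with $g=|\mu(0)-r_0|>0$. Set

$$K=\lceil(nRS)^2/v_0\rceil,\qquad\eta=2^{-m}\min\{1,g/(8v_1)\},\qquad M=\lceil4K(R+2v_1)/(\eta g)\rceil.$$

Begin with $K$ copies of $(\mathbf e_l/S,r_0)$ for each $l\le m$. Then run one stage for each $y$. For each $l$, the stage appends $M$ copies of $(\xi\mathbf e_l/S,r_0)$, with $\xi\in[-\eta,\eta]$ chosen below.

The loss of the list is a sum $\sum_lq_l(s_l)$. At all stages, $Kv_0\le q_l''\le v_1(K+2^mM\eta^2)$ on $[-1,1]$. We claim that $\xi$ can be chosen so that $q_l'(s_{y,l})=0$ at the end of stage $y$.

Before the first stage, $|q_l'(s_{y,l})|\le KR$. Before a later stage, $q_l'$ vanishes at the previous target, so $|q_l'(s_{y,l})|\le2v_1(K+2^mM\eta^2)$. Both bounds are at most $M\eta g/2$.

The stage adds $M\xi(\mu(\xi s_{y,l})-r_0)$ to this derivative. The last factor has constant sign and magnitude at least $g/2$. As $\xi$ ranges over $[-\eta,\eta]$, the added term covers $[-M\eta g/2,M\eta g/2]$, which proves the claim.

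Set the other coordinates of $\psi_y$ to zero. Strong convexity gives

$$Q_y(\psi)-Q_y(\psi_y)\ge\frac{Kv_0}{2S^2}\|\Pi(\psi-\psi_y)\|^2\ge nR\|\Pi(\psi-\psi_y)\|-1.$$

The length is $m(K+2^mM)$. ∎

**Lemma B.2 (Random rewards).** Let $d\ge8m2^m$, and let all rewards be i.i.d. from $P_0$. Each feature can be chosen as a function of earlier rewards so that, with probability at least $1/2$, the list steers $n$ records with slack $O(m2^m+m8^mn^2S^2/d)$. The length is $O(2^md^2/h^2)$, and the marked times are deterministic.

*Proof.* Let $v=\dot\mu(0)$. For a large constant $C$, set

$$\eta=\frac{2^{-m}}{6R+2},\qquad M=\Big\lfloor\frac d{4m2^m}\Big\rfloor\ge2,\qquad K=\lceil C2^md/h^2\rceil.$$

**Step 1: Gadgets.** A gadget for coordinate $l$ has a deterministic sign $\omega$ and its own fresh coordinate $a$ of $\psi/S$. It consists of two runs of $K$ records.

- The first run has the feature for which $\langle x,\theta\rangle=z_1:=a/2$. Let $A$ be the sum of $r-\mu(0)$ over this run.
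- The second run has the feature for which $\langle x,\theta\rangle=z_2:=a/2+\xi s_l$. Here $\xi=\omega\,\mathrm{sgn}(A)\,\eta/\sqrt K$, with $\mathrm{sgn}(0)=1$. Let $B$ be the corresponding sum.

All features have norm at most $1$, and $|z_1|,|z_2|\le1$ on $\Theta$. There is one stage for each $y$, and it appends $M$ gadgets for each $l$. In total this uses at most $d/4$ fresh coordinates.

Let $X=(|A|-\mathrm{sgn}(A)B)/\sqrt K$. These variables are i.i.d. across gadgets, with $\mathbb EX^2=2v$ and mean $\bar x=\mathbb E|A|/\sqrt K\le\sqrt v$. Since $\mathbb EA^4\le2K^2R^2v$, Hölder's inequality gives $\bar x\ge v/(\sqrt2R)$.

Suppose stage $j$ has target $y$. The number $jMv\eta s_{y,l}/\bar x$ has magnitude at most $M/4$. We can therefore fix the signs stage by stage so that the first $jM$ gadgets for coordinate $l$ satisfy

$$\Big|\bar x\sum\omega+jMv\eta s_{y,l}\Big|\le\bar x.\tag{6}$$

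**Step 2: The comparison point.** Define $\psi_y$ by setting $s_l=s_{y,l}$ and, for each gadget present by stage $j$, choosing $a$ so that

$$z_1^*=\frac{A+B}{2Kv}-\frac{\xi s_{y,l}}2,\qquad z_2^*=\frac{A+B}{2Kv}+\frac{\xi s_{y,l}}2.$$

The other coordinates are zero. We have $\mathbb E(z_i^*)^2=O(1/K)$ and $\mathbb E(z_i^*)^4=O(1/K^2)$. The sum of $a^2$ over all gadgets and all $y$ thus has expectation $O(2^md/K)$. For large $C$, it is at most $3h^2/4$ with probability at least $3/4$. On this event the norm condition of Definition A.1 holds, and we work on it from now on.

**Step 3: One gadget.** The loss of a gadget is a function of $z_1$ plus a function of $z_2$, each $Kv_0$-strongly convex on $[-1,1]$. Their derivatives at $z_1^*$ and $z_2^*$ are $-Y+\epsilon_1$ and $Y+\epsilon_2$, where

$$Y=\frac{A-B+Kv\xi s_{y,l}}2,\qquad|\epsilon_i|\le KR^3(z_i^*)^2.$$

Put $\Delta_l=s_l-s_{y,l}$, so that $(z_2-z_2^*)-(z_1-z_1^*)=\xi\Delta_l$. Use half of the strong convexity to absorb the $\epsilon_i$. The gadget's loss at $\psi$ then exceeds its loss at $\psi_y$ by at least

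$$Y\xi\,\Delta_l+\frac{v_0\eta^2}8\Delta_l^2-\frac{\epsilon_1^2+\epsilon_2^2}{Kv_0},\qquad\text{where }Y\xi=\frac\eta2(\omega X+v\eta s_{y,l}).$$

**Step 4: Summing.** Let $G_{y,l}$ be the sum of $Y\xi$ over the $jM$ gadgets for coordinate $l$. By (6) and independence, $\mathbb EG_{y,l}^2\le\eta^2vjM$. Using half of the quadratic term to absorb $G_{y,l}\Delta_l$ gives

$$Q_y(\psi)-Q_y(\psi_y)\ge\frac{v_0\eta^2M}{16S^2}\|\Pi(\psi-\psi_y)\|^2-\sum_l\frac{4G_{y,l}^2}{v_0\eta^2jM}-\sum_{\text{gadgets}}\frac{\epsilon_1^2+\epsilon_2^2}{Kv_0}.$$

Summed over $y$, the subtracted terms have expectation $O(m2^m)$. They are therefore $O(m2^m)$ with probability at least $3/4$. The first term is at least

$$nR\|\Pi(\psi-\psi_y)\|-\frac{4(nRS)^2}{v_0\eta^2M}.$$

Substituting $\eta$ and $M$ gives the stated slack. ∎

## C Proofs of the Lower Bounds

In each proof $2^m\le N$, so the condition on $\delta$ in Lemma A.2 holds. Since $D\le2^m/\sqrt m$, the stream built from Lemma B.1 has length $O(N^4S^2d/\varepsilon^2)$. We pad it to length $T$ with zero features.

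### C.1 Proof of Theorem 1

Let $m=4j+1$ be the largest integer of this form with $2^m\le N$, so that $2^m>N/16$. Take $k=2j+1$ and $h^2=1/(4m)$.

Since $m$ is odd, $|\sigma\bar u|\ge3S/(4m)\ge3m/2$ for every $u$. Hence $f$ is uniformly within $e^{-3m/2}$ of $(1+\mathrm{Maj}_m)/2$, where $\mathrm{Maj}_m(u)=\mathrm{sgn}(\bar u)$.

For odd $k$, the level-$k$ coefficients of $\mathrm{Maj}_m$ have magnitude

$$\binom{(m-1)/2}{(k-1)/2}\binom{m-1}{k-1}^{-1}2^{1-m}\binom{m-1}{(m-1)/2}$$

(O'Donnell, 2014, Theorem 5.19). Using $\binom{2j}j\ge4^j/(2\sqrt j)$, their total mass on our level is

$$\frac mk\binom{2j}j2^{-4j}\binom{4j}{2j}\ge\frac{2^{m/2}}{2m}.$$

Thus $\Gamma\ge2^{m/2}/(4m)-2^me^{-3m/2}$, and the first term in the bracket of (3) is $\Omega(2^{m/2}m^{-5/2})$. The other three terms are of smaller order.

- Since $U\ge\sqrt p$ and $d\ge m^7$, we have $\sqrt{h^3D/U}=O(2^{m/2}m^{-11/4})$.
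- For the same reason, $De^{-p/16}=o(1)$.
- Since $\dot\mu(z)\le e^{-|z|}$, we have $\bar v\le e^{-S/(2m)}$. As $S\ge2m^2$, this gives $\bar vS\le2m^2e^{-m}$, so $\bar vS(1+D/p)=o(1)$.

Lemma B.1 supplies slack $1\le SU$. Lemma A.2 now gives error $\Omega(SU2^{m/2}m^{-5/2})$. ∎

### C.2 Proof of Theorem 3

For $g:\{\pm1\}^m\to\mathbb C$, let $\|g\|_A=\sum_J|\hat g(J)|$. This norm is submultiplicative, and $\|\bar u\|_A=1$.

**Lemma C.1.** Let $|w|<1$ and $\mathrm{Im}\,w>0$. Then $0<I(w)\le\frac12\ln2$, and $\|(\bar u-w)^{-1}\|_A\ge e^{mI(w)}$ for all large $m$.

*Proof.* Let $g(u)=(\bar u-w)^{-1}$ and

$$G(z)=\sum_J\hat g(J)z^{|J|}=\sum_ug(u)P_z(u),\qquad P_z(u)=\prod_l\frac{1+zu_l}2.$$

On the closed unit disc, $|G|\le\|g\|_A$. The identity $(1-z^2)\partial_zP_z(u)=m(\bar u-z)P_z(u)$ gives $(1-z^2)G'=m+m(w-z)G$.

Using principal logarithms, define

$$\varphi(z)=\tfrac{1+w}2\big[\log(1+z)-\log(1+w)\big]+\tfrac{1-w}2\big[\log(1-z)-\log(1-w)\big].$$

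Then $\varphi'(z)=(w-z)/(1-z^2)$, so

$$\big(Ge^{-m\varphi}\big)'=\frac{m\,e^{-m\varphi}}{1-z^2}.\tag{7}$$

Write $w=w_1+iw_2$. On each open half of the unit circle, $\mathrm{Re}\,\varphi$ equals a constant plus

$$\tfrac{1+w_1}4\ln(1+\mathrm{Re}\,z)+\tfrac{1-w_1}4\ln(1-\mathrm{Re}\,z).$$

Its only local maxima on the circle are therefore $z_\pm=w_1\pm i\sqrt{1-w_1^2}$. Substitution gives $\mathrm{Re}\,\varphi(z_+)=I(w)$ and $\mathrm{Re}\,\varphi(z_-)=I(w)+\pi w_2/2$.

Let $\mathcal U=\{z:|z|\le1,\ z\ne\pm1,\ \mathrm{Re}\,\varphi(z)>0\}$. Since $\mathrm{Re}\,\varphi\to-\infty$ at $\pm1$, it attains a maximum on each component of $\mathcal U$. By the maximum principle, that maximum lies on the circle. Every component therefore contains $z_+$ or $z_-$.

We have $\varphi(w)=\varphi'(w)=0$ and $\varphi''(w)\ne0$. Near $w$ there is thus a conformal coordinate $\zeta$ with $\varphi=\zeta^2$. Take a short arc through $w$ on which $\zeta$ is real. Its ends lie in $\mathcal U$, so we can extend each end by a polygonal path inside $\mathcal U$ to a point of $\{z_+,z_-\}$.

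This path does not depend on $m$, and off the central arc $\mathrm{Re}\,\varphi$ is bounded below by a positive constant. By Laplace's method, the integral of (7) along the path is $(c+o(1))\sqrt m$ with $c\ne0$.

The two endpoints must then be distinct. Hence $z_+\in\mathcal U$, which means $I(w)>0$. Moreover, for large $m$,

$$2\le\sum_\pm|G(z_\pm)|\,e^{-m\,\mathrm{Re}\,\varphi(z_\pm)}\le2\|g\|_A\,e^{-mI(w)}.$$

Finally, Parseval's identity gives $\|g\|_A\le2^{m/2}/w_2$, so $I(w)\le\frac12\ln2$. ∎

*Proof of Theorem 3.* Choose a zero $z_0$ that attains $\underline\alpha$. By continuity, we can fix $h>0$ and $\alpha'>\alpha$ such that $w=z_0/\sigma$ satisfies $|w|<1$ and $I(w)>\alpha'\ln2$.

Let $\mathsf p$ be the monic polynomial whose roots are the other poles of $t\mapsto\mu(\sigma t)$ in the closed unit disc. Then

$$\mathsf p(t)\mu(\sigma t)=\frac c{t-w}+g_1(t),$$

where $c\ne0$ and $g_1$ is analytic near that disc. The norms $\|\mathsf p(\bar u)\|_A$ and $\|g_1(\bar u)\|_A$ are at most the sums of the absolute Taylor coefficients, which do not depend on $m$. Lemma C.1 thus gives $\|f\|_A=\Omega(e^{mI(w)})$.

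Take $m=\lfloor\log_2N\rfloor$. Level $0$ contributes at most $R$ to $\|f\|_A$. For large $N$, some level $k\ge1$ therefore has $\Gamma\ge N^{\alpha'}$.

In (3), the condition $d\ge N^{2-4\alpha}$ gives $\sqrt{D/U}=O(N^\alpha)$. The condition $d\ge N^{1-\alpha}$ gives $De^{-p/16}\le16D/p=O(N^\alpha)$. With the slack from Lemma B.1, the error is $\Omega(UN^{\alpha'})$, which exceeds $N^\alpha\sqrt d/\varepsilon$ for large $N$. ∎

### C.3 Proof of Theorem 4

Replace Lemma B.1 by Lemma B.2, drawing the list independently of the hidden records. Every reward then has law $P_0$ given its feature and the past, which is the GLM with $\theta^*=0$.

Since $n\le N\sqrt d/\varepsilon$, the slack is $O(S^2N^5\log N/\varepsilon^2)$. This is at most $SU$ when $\varepsilon\sqrt d\ge SN^6$ and $N$ is large.

Condition on the list. With probability at least $1/2$ it steers, and the two preceding proofs apply. Otherwise the excess loss is still nonnegative. The factor $1/2$ is absorbed by $c$ in Theorem 1 and by $\alpha'>\alpha$ in Theorem 3. ∎

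## D Privacy and Error Analysis of Algorithm 1

Constants in this appendix may depend on the GLM and on $S$. We use zero-concentrated differential privacy (zCDP; Bun and Steinke, 2016). The total budget is $\rho=\varepsilon^2/(16\ln(1/\delta))$, which implies $(\varepsilon,\delta)$-privacy. Excess loss never exceeds $2RST$, so events of probability $O(1/T)$ can be ignored.

### D.1 The polynomial part

**Lemma D.1.** For every $H\ge3$ there is a real polynomial $q(t)=\sum_ka_kt^k$ such that

$$\sup_{t\in[-1,1]}|\mu(St)-q(t)|\le\eta=O(H^{\bar\alpha-1/2}),$$

$$W:=\sqrt R+\sum_k(k+1)\sqrt{|a_k|}=O(H^{\bar\alpha/2}\ln^{5/2}H).$$

*Proof.* The function $\mu(St)$ is a finite combination of terms $1/(t-w)$ with $|w|\le1$, plus a function analytic near the closed disc. The Taylor coefficients of the latter decay geometrically, so it contributes $O(1)$ to $W$. By conjugation, it suffices to treat one pole with $\mathrm{Im}\,w>0$. Every such pole satisfies $\vartheta(w)\ge\pi(\frac12-\bar\alpha)$.

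Let $\varrho=1+1/\ln H$ and

$$\Phi(t)=\exp\Big(-\frac{i\ln H}\pi\log\frac{\varrho+t}{\varrho-t}\Big),\qquad\text{so that }|\Phi(t)|=H^{\vartheta(t/\varrho)/\pi}.$$

Then $|\Phi|=1$ on $[-1,1]$ and $|\Phi|\le\sqrt H$ on $|t|<\varrho$. Since $\vartheta$ is Lipschitz on the segment $[0,w]$, we also have $|\Phi(w)|=\Omega(H^{1/2-\bar\alpha})$.

The function $(1-\Phi(t)/\Phi(w))/(t-w)$ is analytic on $|t|<\varrho$. On $[-1,1]$ it differs from $1/(t-w)$ by $O(H^{\bar\alpha-1/2})$. On the circle of radius $\varrho'=1+1/(2\ln H)$ it is $O(H^{\bar\alpha}\ln H)$. By Cauchy's estimate, its $k$th coefficient is $O(H^{\bar\alpha}\varrho'^{-k}\ln H)$.

Sum over the poles, truncate at a sufficiently high degree, and take real parts. ∎

Since $\|\Psi\|\le W$, a tree with budget $\rho/3$ returns each prefix sum with i.i.d. Gaussian errors of standard deviation $\varsigma=\tilde O(W/\varepsilon)$.

A standard Gaussian tensor $\mathcal G$ of order $k+1$ satisfies

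$$\mathbb E\sup_{\|u_i\|=1}\langle\mathcal G,u_0\otimes\dots\otimes u_k\rangle\le(k+1)\sqrt d.$$

This follows from the Sudakov–Fernique comparison with $\sum_i\langle g_i,u_i\rangle$ for independent standard Gaussian vectors $g_i$, because $1-\prod t_i\le\sum(1-t_i)$ for $t_i\in[-1,1]$.

The supremum over $\Theta$ of the error in the polynomial part of the gradient therefore has mean at most $\varsigma W\sqrt d$. It is also $\varsigma W$-Lipschitz in the underlying standard Gaussians. With probability at least $1-1/T$, it is at most

$$\beta=\tilde O(H^{\bar\alpha}\sqrt d/\varepsilon).$$

### D.2 The residual with few refits

Suppose $N\le d^{1/(1-\bar\alpha)}$. Run $K\ge(RT+\beta)^2$ steps per refit, adding $\mathcal N(0,s^2\mathbf I)$ to each residual sum, where $s^2=6\eta^2NK/\rho$. Each sum has sensitivity $2\eta$, so all the steps together cost $\rho/3$.

Condition on a tree error of at most $\beta$. Let $\theta^\circ$ minimize $L_t$ on $\Theta$, and let $\tilde g_i$ be the gradient estimate at the iterate $\theta_i$. With the usual constant step size, projected gradient descent satisfies

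$$\frac1K\,\mathbb E\sum_i\langle\tilde g_i,\theta_i-\theta^\circ\rangle\le2S\sqrt{\frac{(RT+\beta)^2+ds^2}K}.$$

The fresh noise has conditional mean zero. By convexity, the average iterate has expected excess loss at most

$$2S\big(1+\beta+\eta\sqrt{6Nd/\rho}\big)=\tilde O(N^{\bar\alpha}\sqrt d/\varepsilon).$$

If we omit the tree and treat the whole gradient as the residual, then $\beta=0$ and $\eta=R$. This proves (2).

### D.3 The residual with many refits

We use the zCDP theorem of Ghazi et al. (2024, Section 3), in the case with no public attributes.

> Let a multiset contain $n$ points from a finite universe $\mathcal X$. For $\rho'\in(0,1)$ and $\zeta\in(0,\frac12)$, there is a $\rho'$-zCDP mechanism that estimates the averages of $Q$ adaptively chosen maps from $\mathcal X$ to a Euclidean unit ball. With probability $1-\zeta$, every squared error is
> $$O\Big(\frac1n\sqrt{\frac{\ln|\mathcal X|}{\rho'}}\ \ln\frac{Qn\ln|\mathcal X|}{\zeta\rho'}\Big).$$

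First round every feature to a $1/T$-net of the unit ball that contains $0$. This changes $L_t$ by at most $RS$ on $\Theta$, and gives $\ln|\mathcal X|=\tilde O(d)$.

**Groups.** For each dyadic block of the stream, let $\mathcal B_0$ be its records. For $j=0,\dots,\lceil\log_2T\rceil$, put $n_j=2^{\lceil\log_2T\rceil-j}$ and do the following.

1. Release $\tilde{\mathbf V}_j$, the sum of $\mathbf V_j=\sum_{\mathcal B_j}xx^\top$, symmetric Gaussian noise, and $2\Lambda\mathbf I$. If the result is not positive definite, replace it by $\mathbf I$.
2. Let $\mathcal G_j$ consist of the records in $\mathcal B_j$ with $\|x\|^2_{\tilde{\mathbf V}_j^{-1}}\le2d/n_j$. Set $\mathcal B_{j+1}=\mathcal B_j\setminus\mathcal G_j$.
3. Start the quoted mechanism on the first $n_j$ features of $\mathcal G_j$, padded with zeros to size $n_j$.

**Privacy.** Given the earlier matrices, a record's membership in each set depends only on that record. Replacing one record therefore changes $O(\log^2T)$ of the matrices, each by at most $2$ in Frobenius norm. It also changes $O(\log^2T)$ of the padded multisets, each in at most one element.

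Give each release and each mechanism a budget of order $\rho/\log^2T$, so that each of the two families costs $\rho/3$. The matrices do not depend on any query, so for the analysis they may be released first. The interactive mechanisms then compose by concurrent composition, under which zCDP budgets add (Lyu, 2022).

**Accuracy of the gradients.** For a suitable $\Lambda=\tilde O(\sqrt d/\varepsilon)$, with probability $1-1/T$ every release satisfies

$$\mathbf V_j+\Lambda\mathbf I\preceq\tilde{\mathbf V}_j\preceq\mathbf V_j+3\Lambda\mathbf I.$$

Then $\sum_{\mathcal B_j}\|x\|^2_{\tilde{\mathbf V}_j^{-1}}\le d$, so $|\mathcal B_{j+1}|\le n_j/2$. Hence the groups partition the block, and none is truncated.

To estimate the residual sum of $\mathcal G_j$ at $\theta$, submit the map

$$x\mapsto\frac{e(\langle x,\theta\rangle)}\eta\sqrt{\frac{n_j}{2d}}\ \tilde{\mathbf V}_j^{-1/2}x\ \mathbf 1\big\{\|x\|^2_{\tilde{\mathbf V}_j^{-1}}\le2d/n_j\big\}.$$

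Its values lie in the unit ball. After rescaling, the squared error of the sum in the $\tilde{\mathbf V}_j^{-1}$ norm is $\tilde O(\eta^2d^{3/2}/\varepsilon)$. Taking $\zeta$ inverse polynomial in $T$ makes this hold for all queries with probability $1-1/T$.

Let $\mathbf V=\sum_{s\le t}x_sx_s^\top$ and $\bar{\mathbf V}=\mathbf V+3\Lambda\mathbf I$. The prefix is a union of $O(\log^2T)$ groups, each with $\tilde{\mathbf V}_j\preceq\bar{\mathbf V}$. The total residual error $\epsilon_i$ at step $i$ therefore satisfies

$$\|\epsilon_i\|^2_{\bar{\mathbf V}^{-1}}\le\beta_2=\tilde O(\eta^2d^{3/2}/\varepsilon).$$

**Optimization.** Let $\kappa_S=\max_{|z|\le S}1/\dot\mu(z)$ and $\Delta_i=\theta_i-\theta^\circ$. Taylor's theorem and Young's inequality give

$$\langle\nabla L_t(\theta_i),\Delta_i\rangle\ge L_t(\theta_i)-L_t(\theta^\circ)+\frac{\|\Delta_i\|^2_{\mathbf V}}{2\kappa_S},$$

$$|\langle\epsilon_i,\Delta_i\rangle|\le\frac{\kappa_S\beta_2}2+\frac{\|\Delta_i\|_{\mathbf V}^2+12\Lambda S^2}{2\kappa_S}.$$

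The gradient estimates are polynomially bounded. Polynomially many steps therefore make the average of $\langle\tilde g_i,\Delta_i\rangle$ at most $1$. The terms in $\|\Delta_i\|_{\mathbf V}^2$ cancel, and the average iterate has excess loss at most

$$1+2S\beta+\frac{\kappa_S\beta_2}2+\frac{6\Lambda S^2}{\kappa_S}=\tilde O\Big(\frac{\sqrt d}\varepsilon\big(H^{\bar\alpha}+dH^{2\bar\alpha-1}\big)\Big).$$

For $H\asymp d^{1/(1-\bar\alpha)}$ the two terms have the same order. This proves Theorem 5. ∎
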